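\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\lc}{\lambda_{\mathrm{c}}}
\newcommand{\pp}{\mathbf{p}_{\pi}}
\newcommand{\br}[1]{\llbracket #1 \rrbracket}

\title{Counting Residual Zeros for a Short Proof of the \textit{pi}Cholesky Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{pi}Cholesky method of Kuang, Gittens and Hamid speeds up cross-validation by fitting a quadratic to a few Cholesky factors of $\bA+\lambda\bI$. We give a short proof of its error bound, with the original hypotheses and constants, using the product rule and Rolle's theorem. The proof yields a stronger bound that depends on neither the number nor the conditioning of the sample points. The original analysis identifies the derivative of $\bL\mapsto\bL\bL^T$ with a Kronecker sum, which is a different operator. We prove the bound for the derivative, and show by a $2\times2$ example that it is false for the Kronecker sum.
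\end{abstract}

\section{Introduction}

Tuning a ridge regression by cross-validation means factoring $\bA+\lambda\bI$ for many values of $\lambda$, each at cubic cost. The \textit{pi}Cholesky method~\cite{kgh} computes only a few of these factors and reads the others off an entrywise least-squares fit. Its guarantee is an error bound for quadratic fits~\cite[Theorem~4.7]{kgh}.

The original proof is long. It computes three Fr\'echet derivatives of the Cholesky map in arbitrary directions, estimates a Taylor remainder, and then compares the Taylor polynomial with the fitted one through a perturbed least-squares problem and a change of basis.

We aim to bound the error directly. The main idea is that a scalar least-squares quadratic interpolates its target at three points, and that we do not need to know which three. The proof has three steps:

\smallskip\noindent\textbf{a--} Differentiating $\bL\bL^T=\bA+s\bI$ in the scalar $s$ gives a one-term formula for $\bL'''$.

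\smallskip\noindent\textbf{b--} The normal equations force each scalar projection of the error to have three zeros.

\smallskip\noindent\textbf{c--} Rolle's theorem bounds a function with three zeros by its third derivative.

\smallskip
One point in the statement needs care. The bound involves an operator $\br{\cdot}$ that~\cite{kgh} does not formally define and uses in two incompatible senses. We take it to be the derivative of $\bL\mapsto\bL\bL^T$, as Theorems~4.1 and~4.3 of~\cite{kgh} require. In the other sense the bound is false (\S\ref{sec:vec}).

\section{Related Work}

The algorithm, the guarantee, and the quantity $\mathrm{R}$ in which it is expressed are due to Kuang, Gittens and Hamid~\cite{kgh}. Theirs is the only earlier proof that we know of, and we assume none of their results.

Differentiating the factorization along a line of matrices is standard in Cholesky perturbation theory; see Chang, Paige and Stewart~\cite{cps}. Our check that the linearized equation has a unique solution is the usual one, found in~\cite{kgh} and in Murray's review~\cite{murray}.

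Errors of discrete least-squares fits are commonly bounded by a best-approximation error times a stability constant of the sample points~\cite{aps}, and the argument in~\cite{kgh} is of this kind. We use an older idea. The oscillation of least-squares residuals on finite sets was studied by Motzkin and Walsh~\cite{mw}, and the sign argument we use is the one that locates the zeros of orthogonal polynomials~\cite[\S3.3]{szego}. The step with Rolle's theorem is the textbook proof of Cauchy's interpolation remainder~\cite[\S3.1]{davis}. Phillips~\cite{phillips} estimated best approximations on an interval by treating them as interpolants in this way. These tools are classical. Our contributions are (i) their use on the Cholesky factor, which shortens the proof and removes the stability constant, and (ii) the counterexample in \S\ref{sec:vec}.

\section{\textit{pi}Cholesky Framework}

\subsection{Preliminaries}

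Let $\bA$ be a real symmetric positive-definite matrix of order $d+1$. For $s>0$, let $\bL(s)=\mathcal{C}(\bA+s\bI)$ be the Cholesky factor, that is, the lower-triangular matrix with positive diagonal such that
\begin{equation}\label{eq:chol}
\bL(s)\bL(s)^T=\bA+s\bI.
\end{equation}
The Cholesky algorithm builds its entries by arithmetic operations and square roots of positive numbers, so $\bL$ is a smooth function of $s$.

The lower-triangular matrices and the symmetric matrices each form a space of dimension $D=(d+1)(d+2)/2$. We give both the Frobenius inner product $\langle\cdot,\cdot\rangle$, and write $\|\cdot\|_2$ for the induced operator norms. For lower-triangular $\bX$, define a linear map from the first space to the second by
\begin{equation}\label{eq:bracket}
\br{\bX}:\ \bG\longmapsto\bG\bX^T+\bX\bG^T,
\end{equation}
and put
\[
\bM_s=\br{\bL(s)},\qquad \bE_s=\br{\bM_s^{-1}(\bI)}.
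\]
The inverse exists. Indeed, if $\bG\bL^T+\bL\bG^T=\mathbf{0}$, then multiplying by $\bL^{-1}$ on the left and $\bL^{-T}$ on the right shows that the lower-triangular matrix $\bL^{-1}\bG$ is skew-symmetric, and hence zero.

\subsection{Fitting the Cholesky Factors}

Given sample points $\lambda_1,\dots,\lambda_g>0$, let $\bV$ be the $g\times3$ matrix with rows $(1,\lambda_i,\lambda_i^2)$, and let $\mathbf{T}$ be the $g\times D$ matrix whose $i$th row lists the lower-triangular entries of $\bL(\lambda_i)$. The quadratic \textit{pi}Cholesky algorithm~\cite[Algorithm~1]{kgh} computes
\[
\Theta=\bV^\dagger\mathbf{T},\qquad \bV^\dagger=(\bV^T\bV)^{-1}\bV^T.
\]
This is defined exactly when at least three sample points are distinct, which we assume throughout. The rows of $\Theta$ are the coefficients of a matrix-valued quadratic $\pp$. The only property of the fit that we need is $\bV^T(\mathbf{T}-\bV\Theta)=\mathbf{0}$, which says that
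\begin{equation}\label{eq:normal}
\sum_{i=1}^g q(\lambda_i)\big(\bL(\lambda_i)-\pp(\lambda_i)\big)=\mathbf{0}
\quad\text{for all real polynomials $q$ with $\deg q\le2$.}
\end{equation}

\section{Theoretical Analysis}

An error bound has to account for how far $\bL$ is from being quadratic, and for which quadratic the algorithm selects. We obtain the first from~\eqref{eq:chol} (Theorem~\ref{thm:third}) and the second from~\eqref{eq:normal} (Theorem~\ref{thm:zeros}).

\subsection{Performance Guarantee}

For a compact interval $J\subset(0,\infty)$, set
\begin{equation}\label{eq:R}
\mathrm{R}_J=\max_{s\in J}\Big(\|\bM_s^{-1}\bE_s\|_2^2\,\|\bM_s^{-1}(\bI)\|_F
+\|\bM_s^{-1}\|_2\,\|\bM_s^{-1}\bE_s\|_2\,\|\bM_s^{-1}(\bI)\|_F^2\Big).
\end{equation}
This is the quantity of~\cite[Theorem~4.4]{kgh}, written without the isometry $\mathrm{vec}$. Extending $\bM_s^{-1}$ and $\bE_s$ linearly to all square matrices can only increase it, so our bounds also hold under any such convention.

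Suppose that the sample points lie within $w$ of a center $\lc$, and that $J=[\lc-\gamma,\lc+\gamma]$ with $\lc>\gamma\ge w$. Theorem~\ref{thm:main} shows that, for $\lambda\in J$,
\[
\|\mathcal{C}(\bA+\lambda\bI)-\pp(\lambda)\|_F\le\tfrac12(\gamma+w)^3\,\mathrm{R}_J,
\]
and that this implies the guarantee of~\cite{kgh}. Here $\mathrm{R}_J$ controls $\bL'''$, and $\gamma+w$ bounds the distance from $\lambda$ to any point of the sampling interval. The original guarantee also contains $\|\bV^\dagger\|_2$, which diverges as the sample points merge. In exact arithmetic the error stays bounded.

\subsection{Proof of the performance guarantee}

We begin with the third derivative.

\begin{theorem}\label{thm:third}
For $s>0$, we have $\bL'''(s)=3(\bM_s^{-1}\bE_s)^2\bM_s^{-1}(\bI)$. In particular, $\|\bL'''(s)\|_F\le3\mathrm{R}_J$ for $s\in J$.
\end{theorem}

\begin{proof}
Differentiating~\eqref{eq:chol} gives $\bM_s(\bL')=\bI$, so $\bL'=\bM_s^{-1}(\bI)$ and $\bE_s=\br{\bL'}$. By the product rule, the second and third derivatives of~\eqref{eq:chol} are
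\[
\bM_s(\bL'')+\bE_s(\bL')=\mathbf{0},\qquad
\bM_s(\bL''')+3\bE_s(\bL'')=\mathbf{0}.
\]
Solving for $\bL''$ and then $\bL'''$ gives the formula. Its norm is at most three times the first summand in~\eqref{eq:R}.
\end{proof}

Next we show that the normal equations produce zeros.

\begin{theorem}\label{thm:zeros}
Let $e$ be a continuous real function on an interval $W$ that contains the sample points. If $\sum_i q(\lambda_i)e(\lambda_i)=0$ for all real polynomials $q$ with $\deg q\le2$, then $e$ has at least three distinct zeros in $W$.
\end{theorem}

\begin{proof}
Suppose it has at most two. Let $q(s)=\prod_z(s-z)$, where $z$ runs over the interior zeros at which $e$ changes sign; the empty product is $1$. Then $\deg q\le2$, and $qe$ does not change sign on $W$ and vanishes only where $e$ does. So $\sum_i q(\lambda_i)e(\lambda_i)=0$ forces $e(\lambda_i)=0$ for every $i$. Three of the $\lambda_i$ are distinct, a contradiction.
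\end{proof}

We can now prove the guarantee. The bound~\eqref{eq:old} is Theorem~4.7 of~\cite{kgh}.

\begin{theorem}\label{thm:main}
Let $\bA$ be positive-definite of order $d+1$, let $\lc>\gamma\ge w>0$, and let $\pp$ be fitted at $g$ sample points in $W=[\lc-w,\lc+w]$. For every $\lambda\in J=[\lc-\gamma,\lc+\gamma]$,
\begin{align}
\frac{1}{\sqrt D}\|\mathcal{C}(\bA+\lambda\bI)-\pp(\lambda)\|_F
&\le\frac{(\gamma+w)^3}{2}\,\frac{\mathrm{R}_J}{\sqrt D}\label{eq:new}\\
&\le\big[\gamma^3+\sqrt g\,w^3(1+\gamma^2)(\lc+1)\|\bV^\dagger\|_2\big]\frac{\mathrm{R}_J}{\sqrt D}.\label{eq:old}
\end{align}
\end{theorem}

\begin{proof}
For~\eqref{eq:new}, we may assume that $\varepsilon=\|\bL(\lambda)-\pp(\lambda)\|_F$ is positive. Put
\[
\mathbf{U}=\big(\bL(\lambda)-\pp(\lambda)\big)/\varepsilon,\qquad
e(s)=\langle\mathbf{U},\bL(s)-\pp(s)\rangle.
\]
Then $e(\lambda)=\varepsilon$. Since $\|\mathbf{U}\|_F=1$ and $\pp$ is quadratic, Theorem~\ref{thm:third} gives $|e'''|\le3\mathrm{R}_J$ on $J$. By~\eqref{eq:normal} and Theorem~\ref{thm:zeros}, $e$ has distinct zeros $z_1,z_2,z_3\in W$, and none of them equals $\lambda$.

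Let $\omega(s)=(s-z_1)(s-z_2)(s-z_3)$. The function $s\mapsto\omega(\lambda)e(s)-\varepsilon\,\omega(s)$ vanishes at the four points $z_1,z_2,z_3,\lambda$ of $J$. By Rolle's theorem, its third derivative vanishes at some $\xi\in J$. Hence
\[
6\varepsilon=\omega(\lambda)\,e'''(\xi)\le(\gamma+w)^3\cdot3\mathrm{R}_J,
\]
which is~\eqref{eq:new}.

For~\eqref{eq:old}, take $\mathbf{x}=(\lc^2,-2\lc,1)^T$. The entries of $\bV\mathbf{x}$ are $(\lambda_i-\lc)^2\le w^2$, so
\[
1\le\|\mathbf{x}\|_2=\|\bV^\dagger\bV\mathbf{x}\|_2\le\sqrt g\,w^2\|\bV^\dagger\|_2.
\]
Also $3\gamma^2\le\gamma+\gamma^2+\gamma^3\le(1+\gamma^2)(\lc+1)$, because $\gamma<\lc$. Using $w\le\gamma$ and then these two inequalities,
\[
\tfrac12(\gamma+w)^3\le\gamma^3+3\gamma^2w
\le\gamma^3+\sqrt g\,w^3(1+\gamma^2)(\lc+1)\|\bV^\dagger\|_2.\qedhere
\]
\end{proof}

\section{Vectorizing the Derivative}\label{sec:vec}

The proof is complete, and this section only explains why the bracket must be read as in~\eqref{eq:bracket}. In vector form, that map is
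\[
\mathrm{vec}(\bG)\longmapsto(\bX\otimes\bI)\,\mathrm{vec}(\bG)+(\bI\otimes\bX)\,\mathrm{vec}(\bG^T).
\]
The proof of Theorem~4.3 in~\cite{kgh} starts from this expression and then replaces $\mathrm{vec}(\bG^T)$ by $\mathrm{vec}(\bG)$. Accordingly, the proof of Theorem~4.4 there expands $\br{\bX}$ as the Kronecker sum $\bI\otimes\bX+\bX\otimes\bI$. The replacement is not valid, since a lower-triangular $\bG$ is symmetric only when it is diagonal.

Let $\widetilde{\bM}_s$, $\widetilde{\bE}_s$ and $\widetilde{\mathrm{R}}_J$ be the quantities obtained by using the Kronecker sum as the bracket. With these, the guarantee fails even up to a constant factor.

\begin{theorem}
Fix $\lc$, $\gamma$, $w$ and the sample points as in Theorem~\ref{thm:main}. For $K\ge1$, consider the positive-definite matrix
\[
\bA=\begin{bmatrix}1&K\\K&2K^2\end{bmatrix}.
\]
Then $\widetilde{\mathrm{R}}_J<10^6$ for all $K$, while $\max_{\lambda\in J}\|\bL(\lambda)-\pp(\lambda)\|_F\to\infty$ as $K\to\infty$.
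\end{theorem}

\begin{proof}
With $a=\sqrt{1+s}$, $b=K/a$ and $c=\sqrt{2K^2+s-b^2}$, we have
\[
\bL(s)=\begin{bmatrix}a&0\\b&c\end{bmatrix},\qquad
\widetilde{\bM}_s=\begin{bmatrix}2a&0&0&0\\b&a+c&0&0\\b&0&a+c&0\\0&b&b&2c\end{bmatrix}.
\]
Here $a\ge1$ and $c\ge K\ge\max(1,b)$. Write $\widetilde{\bM}_s=\boldsymbol{\Delta}(\bI+\mathbf{N})$, where $\boldsymbol{\Delta}$ is its diagonal part. Then $\|\boldsymbol{\Delta}^{-1}\|_2\le\frac12$. The matrix $\mathbf{N}$ is strictly lower-triangular with four nonzero entries, all in $(0,1]$, so $\mathbf{N}^4=\mathbf{0}$ and $\|\mathbf{N}\|_2\le2$. Therefore
\[
\|\widetilde{\bM}_s^{-1}\|_2\le\tfrac12(1+2+4+8)<8,\qquad
\|\widetilde{\bM}_s^{-1}\mathrm{vec}(\bI)\|_2<8\sqrt2<12.
\]
The Kronecker sum of any $\bX$ has norm at most $2\|\bX\|_F$, so $\|\widetilde{\bE}_s\|_2<24$. It follows that $\widetilde{\mathrm{R}}_J\le192^2\cdot12+8\cdot192\cdot12^2<10^6$.

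Now let $p$ be the least-squares quadratic for $f(s)=(1+s)^{-1/2}$ at the sample points. Since $f$ is not a quadratic on $J$, there is a $\lambda\in J$, independent of $K$, with $f(\lambda)\ne p(\lambda)$. The fit is linear and entrywise, so the $(2,1)$ entry of $\bL(\lambda)-\pp(\lambda)$ is $K(f(\lambda)-p(\lambda))$. Its absolute value tends to infinity with $K$.
\end{proof}

Correcting the bracket does not by itself repair the original argument. The change-of-basis matrix in the proof of~\cite[Theorem~4.6]{kgh} should have $(2,3)$ entry $-2\lc$ in place of $-\lc$. Its inverse then has an entry $\lc^2$, so the norm estimate $\lc+1$ used there fails for large $\lc$. Our proof makes no change of basis, and shows that the stated factor $\lc+1$ is valid nonetheless.

\section{Conclusions \& Future Work}

We proved the \textit{pi}Cholesky guarantee by counting the zeros of one scalar projection of the error. The argument needs no Fr\'echet derivatives, Taylor polynomial or least-squares perturbation analysis, and its bound holds uniformly over all placements of the sample points in $W$. Two questions lie outside this paper: estimating $\mathrm{R}_J$ sharply from the spectrum of $\bA$, and carrying the error in the factor through to the value of $\lambda$ that cross-validation selects.

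\end{document}
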